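\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tmix}{\tau_{\operatorname{mix}}}

\title{Local spectral expansion, monotonicity of frequency,\\ and the log-Sobolev constant of down-up walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
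\maketitle

\begin{abstract}
The local-to-global theorem of Alev and Lau bounds the spectral gap of the down-up walk on a weighted simplicial complex by the product of the spectral gaps of its links. We prove that the same product bounds the log-Sobolev constant, up to a single logarithmic factor. This holds for every complex. The smallest conditional marginal $b$ enters only through a factor $\log(1/b)$, which is necessary, whereas earlier general results lose a power of $1/b$ in the exponent. The method has the following consequences.
\begin{itemize}
\item For any $(C,\eta)$-spectrally independent spin system on an $n$-vertex graph of maximum degree $\Delta$, the Glauber dynamics has log-Sobolev constant $\Omega_{C,\eta}\big(1/(\Delta^{C}n\log(2/b))\big)$. No further assumption is made on the interactions.
\item If a distribution on $[q]^n$ has spectral gap at least $\gamma/m$ under every pinning with $m$ free sites, then its log-Sobolev constant is $\Omega_\gamma(n^{\gamma-2}/\log(2/b))$. The exponent $\gamma-2$ is optimal for every $\gamma\in(0,1)$. It stays optimal for the modified log-Sobolev constant, and when the gap is assumed under all external fields.
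\item The down-up walk on independent sets of size $k\le(1-\delta)N/(\Delta+|\lambda_{\min}|)$ in an $N$-vertex graph mixes in $O_\delta(k\log^2N)$ steps, for every maximum degree $\Delta$.
\end{itemize}
\end{abstract}

\section{Introduction}

Let $n\ge2$ and let $\mu$ be a probability distribution on the $n$-element subsets of a finite set. A \emph{face} is a subset of a set in the support of $\mu$. One step of the \emph{down-up walk} deletes a uniformly random element of the current set, and then samples from $\mu$ conditioned on containing the remaining $n-1$ elements. Here are three examples.
\begin{itemize}
\item Distributions on $[q]^V$ with $|V|=n$. A configuration $\sigma$ is identified with the set $\{(v,\sigma_v):v\in V\}$. Faces are feasible partial configurations, or \emph{pinnings}, and the walk is the \emph{Glauber dynamics}.
\item Spin systems on a graph $G=(V,E)$. These are the distributions on $[q]^V$ which are proportional to a product of nonnegative functions, each depending on the spins of one clique of $G$.
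\item The uniform distribution on the bases of a matroid, or on the independent sets of a given size in a graph.
\end{itemize}

Let $P$ be the transition matrix of the walk, let $\cE(f,g)=\langle f,(I-P)g\rangle_\mu$, and write $\cE(f)=\cE(f,f)$. The \emph{spectral gap}, the \emph{log-Sobolev constant} and the \emph{modified log-Sobolev constant} are
\[
\lambda=\inf_f\frac{\cE(f)}{\Var(f)},\qquad
\rho=\inf_f\frac{\cE(f)}{\Ent(f^2)},\qquad
\rho_0=\inf_{f>0}\frac{\cE(f,\log f)}{\Ent(f)},
\]
where $\Ent(f)=\mu[f\log f]-\mu[f]\log\mu[f]$. They satisfy $4\rho\le\rho_0\le2\lambda$.

We call $\mu$ \emph{$b$-marginally bounded} if, for $X\sim\mu$, every face $T$ and every element $x$, the probability $\PP[x\in X\mid T\subseteq X]$ is either zero or at least $b$. Every state then has probability at least $b^n$, and the total variation mixing time satisfies
\begin{equation}\label{eq:mix}
\tmix=O\big(\lambda^{-1}\, n\log(2/b)\big)
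\qquad\text{and}\qquad
\tmix=O\big(\rho^{-1}\log(n\log(e/b))\big).
\end{equation}
A bound on $\rho$ is thus worth almost a factor of $n$ more than the same bound on $\lambda$.

The basic tool for bounding $\lambda$ is the local-to-global theorem of Alev and Lau \cite{AL}, which builds on work of Kaufman and Oppenheim \cite{KO}. Suppose that the local walk at every face of size $k$ has second eigenvalue at most $\zeta_k$ (see Section~\ref{sec:prelim} for definitions). Then
\begin{equation}\label{eq:AL}
\lambda\ge\frac1n\prod_{k=0}^{n-2}(1-\zeta_k).
\end{equation}
The \emph{spectral independence} of Anari, Liu, and Oveis Gharan \cite{ALO} is the case $\zeta_k\le C/(n-k-1)$, in which the product is of order $n^{-C}$.

There are entropy versions of \eqref{eq:AL} \cite{CGM,GM,CLV,AJKPV22,CE}, but they take an entropy inequality at every face as their input. Such an inequality can be deduced from an eigenvalue bound, at a cost depending on $b$. The cost is paid at each of the $n$ levels, so it ends up in the exponent. For a spin system of maximum degree $\Delta$, Chen, Liu, and Vigoda \cite{CLV} obtained in this way the mixing time $(\Delta/b)^{O(1+C/b^2)}\,n\log n$, and Blanca et al.\ \cite{BCC} reduced the exponent to $O(1+C/b)$.

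Chen, Liu, and Vigoda asked whether the dependence on these parameters could be improved. Jain, Pham, and Vuong \cite{JPV21} answered this for the spectral gap: for fixed spectral independence parameters, $\lambda\ge\Delta^{-O(1+C)}/n$ up to a constant factor, with no dependence on $b$. They pointed out that their argument says nothing about entropy, so that it loses a factor of $n$ from a worst-case start.

Several recent papers recover this factor under additional hypotheses. In \cite{Multi,Restr}, entropic independence is derived from spectral independence together with a bound on how much a pinning can increase a marginal; see also \cite{JPV26}. A degree-free entropy factorization for pairwise systems appears in \cite{Block}. Closest to our work, Miao and Yin \cite{MY} prove a log-Sobolev criterion with logarithmic dependence on the marginals, assuming spectral stability along the field dynamics.

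Here we address the general question. Does a spectral gap proved by \eqref{eq:AL} always come with an equally good log-Sobolev inequality?

\subsection{Our results}

Our main theorem says that it does.

\begin{theorem}\label{thm:main}
Let $\mu$ be a $b$-marginally bounded $(\zeta_0,\dots,\zeta_{n-2})$-local spectral expander. Let $K\ge1$ satisfy $\zeta_k\le K/(n-k-1)$ for all $k$; the choice $K=n$ is always allowed. Then
\[
\rho\ \ge\ \frac{1}{5000\log(2K/b)}\cdot\frac1n\prod_{k=0}^{n-2}(1-\zeta_k).
\]
\end{theorem}

When $1/b$ is at most polynomial in $n$, this improves every mixing time bound obtained from \eqref{eq:AL} and the first part of \eqref{eq:mix} by a factor of $\Omega(n/\log^2n)$.

\begin{remark}
The factor $\log(1/b)$ is needed already for products of biased coins. It cannot be removed from the resulting mixing time either. Appendix~\ref{app:path} describes a spectrally independent spin system on a path with $\log(1/b)=O(n)$ and $\tmix=\Omega(n^2)$. Its entropic independence constant is $\Omega(\log(1/b))$. So the usual route through a uniform entropic independence bound cannot keep $b$ out of the exponent.
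\end{remark}

Combining the method with the shattering argument of \cite{CLV,JPV21}, we turn the spectral gap bound of \cite{JPV21} into a log-Sobolev inequality.

\begin{theorem}\label{thm:spin}
Let $C>0$ and $\eta\in[0,1)$. Let $\mu$ be a $(C,\eta)$-spectrally independent, $b$-marginally bounded spin system on an $n$-vertex graph of maximum degree $\Delta\ge1$. Then the Glauber dynamics satisfies
\[
\rho\ \ge\ c\,\frac{(1-\eta)^{\lceil C\rceil}}{(1000\Delta)^{C}\log(2/b)}\cdot\frac1n,
\]
where $c>0$ is a universal constant.
\end{theorem}

\begin{remark}
For fixed $C$ and $\eta$, the mixing time is $n\operatorname{polylog}n$ whenever $\Delta$ and $\log(1/b)$ are polylogarithmic in $n$. Hard constraints, many-body interactions and marginals as small as $e^{-\Delta}$ are all allowed. Where the degree-free results cited above apply, they have a better dependence on $\Delta$.
\end{remark}

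The same improvement holds for block factorization of entropy, which is the starting point of \cite{CLV,BCC}. Below, $\Ent_S$ is the entropy conditional on the spins outside $S$.

\begin{theorem}\label{thm:block}
Let $C>0$, and let $\mu$ be a $C$-spectrally independent, $b$-marginally bounded distribution on $[q]^V$. Let $S$ contain each site independently with probability $\theta\in(0,1)$. Then, for all $f\ge0$,
\[
\theta\,\Ent(f)\ \le\ 132\,(C+1)\log\big(2\lceil C\rceil/b\big)\;\theta^{-C}\;\E_S\,\mu[\Ent_S(f)].
\]
\end{theorem}

The corresponding constant in \cite{BCC} is $(e/\theta)^{O(1+C/b)}$.

Optimal spectral gaps are now often proved directly, without \eqref{eq:AL}; see for instance \cite{CL}. Our next theorem determines, up to logarithmic factors, how much entropy decay follows from an optimal gap under all pinnings.

\begin{theorem}\label{thm:gap}
Fix $\gamma\in(0,1)$. Say that a distribution on $[q]^n$ has \emph{uniform gap} $\gamma$ if, under every pinning with $m\ge1$ free sites, the Glauber dynamics on the free sites has spectral gap at least $\gamma/m$.
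\begin{enumerate}
\item[(i)] Every $b$-marginally bounded distribution with uniform gap $\gamma$ satisfies
\[
\rho=\Omega_\gamma\big(n^{\gamma-2}/\log(2/b)\big).
\]
In particular, if $1/b$ is at most polynomial in $n$, then $\tmix=O_\gamma(n^{2-\gamma}\log^2n)$.
\item[(ii)] There is a $\frac1{6n}$-marginally bounded distribution $\mu$ on $\{0,1\}^n$ such that every tilt $\mu_h(\sigma)\propto e^{\langle h,\sigma\rangle}\mu(\sigma)$, $h\in\mathbb{R}^n$, has uniform gap $\gamma$, and yet $\mu$ satisfies
\[
\rho=O_\gamma(n^{\gamma-2})\qquad\text{and}\qquad\rho_0=O_\gamma(n^{\gamma-2}\log n).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (ii), a spectral gap of $0.99/n$ under all external fields does not imply a modified log-Sobolev constant of order $1/n$, even up to subpolynomial factors. In particular, the product in Theorem~\ref{thm:main} cannot be replaced by the uniform gap.
\end{remark}

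Finally, Theorem~\ref{thm:main} combines with trickling down \cite{Opp} to give a criterion involving only the top links.

\begin{theorem}\label{thm:top}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $\mu$ be $b$-marginally bounded. Suppose that all its local walks are irreducible, and that those at faces of size $n-2$ have second eigenvalue at most $(1-\delta)/(n-1)$. Then $\rho\ge\delta/\big(5000\,n\log(2/(\delta b))\big)$.
\item[(ii)] Let $G$ be an $N$-vertex graph with maximum degree $\Delta\ge1$ and least adjacency eigenvalue $\lambda_{\min}$. If $2\le k\le(1-\delta)N/(\Delta+|\lambda_{\min}|)$, then the down-up walk on the independent sets of size $k$ mixes in $O_\delta(k\log^2N)$ steps.
\end{enumerate}
\end{theorem}

\begin{remark}
In the setting of (ii), the analysis in \cite{AL} gives $O_\delta(k^2\log N)$. For constant $\Delta$, optimal mixing is known below a critical density asymptotic to $e/((1+e)\Delta)$ \cite{JMPV}. Part (ii) is uniform in $\Delta$, and it reaches densities close to $1/\Delta$ when $|\lambda_{\min}|=o(\Delta)$.
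\end{remark}

Here is the idea of the proofs. Reveal the elements of $X\sim\mu$ in random order, and let $M_j$ be the second moment of the conditional expectation of $f(X)$ after $j$ steps. The usual analysis compares the differences $M_j-M_{j-1}$. We instead follow the \emph{frequency} $\Phi_j=j(1-M_{j-1}/M_j)$, a discrete version of $d\log M/d\log j$. It is almost increasing in $j$, and the losses are exactly the factors in \eqref{eq:AL}. Its final value is $n$ times the Rayleigh quotient of $f$.

If $f$ lives on a set of small measure, then $\log M_j$ must grow by a large amount, so the frequency is large at some level. Monotonicity carries this up to the top level. The marginal bound is used only to confine the growth to a window of length $O(\log(2K/b))$ in the variable $\log j$. A polynomial loss in $b$ at this step therefore costs only a logarithm.

\subsection{Concluding remarks and future directions}

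We have shown that local eigenvalue bounds control entropy as well as they control variance, up to one necessary logarithm. Two questions about Theorem~\ref{thm:gap} are left open here. First, our example shows that the exponent is optimal for $\rho$ and $\rho_0$, but not for the mixing time. Can a distribution with constant uniform gap and polynomially bounded marginals have mixing time $n^{1+\Omega(1)}$? Second, the example has polynomially small marginals, and we do not know the right bound when $b$ is a constant.

\section{Preliminaries}\label{sec:prelim}

\subsection{Local spectral expansion}

Throughout, $X\sim\mu$, the sequence $(x_1,\dots,x_n)$ is a uniformly random ordering of $X$, and $X_j=\{x_1,\dots,x_j\}$. Given $x_1,\dots,x_j$, the law of $X$ is $\mu$ conditioned on containing $X_j$. In this notation,
\[
\cE(f)=\E\big[\Var(f(X)\mid X_{n-1})\big].
\]
Let $T$ be a face of size $k$. Given $X_k=T$, we write $\mu_T$ for the law of $X\setminus T$ and $\pi_T$ for the law of $x_{k+1}$. If $k\le n-2$, the pair $(x_{k+1},x_{k+2})$ is one stationary step of a reversible chain, called the \emph{local walk} at $T$.

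\begin{definition}
Let $\zeta_0,\dots,\zeta_{n-2}\in[0,1]$. We call $\mu$ a \emph{$(\zeta_0,\dots,\zeta_{n-2})$-local spectral expander} if the local walk at each face $T$ of size $k\le n-2$ has second eigenvalue at most $\zeta_k$. Equivalently, for every function $g$,
\begin{equation}\label{eq:local}
\Cov\big(g(x_{k+1}),g(x_{k+2})\mid X_k=T\big)\le\zeta_k\Var_{\pi_T}(g).
\end{equation}
\end{definition}

The bound \eqref{eq:AL} holds for every such $\mu$ \cite{AL}. We also use the following theorem of Oppenheim.

\begin{theorem}[\cite{Opp}]\label{thm:opp}
Suppose that all local walks are irreducible, and that those at faces of size $n-2$ have second eigenvalue at most $\zeta$, where $0\le\zeta<1/(n-1)$. Then \eqref{eq:local} holds with $\zeta_k=\zeta/(1-(n-2-k)\zeta)$.
\end{theorem}

\subsection{Spectral independence}

We use the variance form of the definition, which is equivalent to the usual bound on the top eigenvalue of the influence matrix.

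\begin{definition}
A distribution on $[q]^V$ is \emph{$C$-spectrally independent} if, under every pinning and for all functions $g_v$,
\[
\Var\Big(\sum_vg_v(\sigma_v)\Big)\le(1+C)\sum_v\Var\big(g_v(\sigma_v)\big).
\]
It is \emph{$(C,\eta)$-spectrally independent} if, under pinnings with $m$ free sites, this holds with $\min\{C,\eta(m-1)\}$ in place of $C$.
\end{definition}

\begin{fact}[cf.~\cite{ALO,CLV}]\label{fact:si}
A $(C,\eta)$-spectrally independent distribution is a local spectral expander with $\zeta_k=\min\{\eta,C/(n-k-1)\}$. For a $C$-spectrally independent distribution, the same holds with $\eta=1$.
\end{fact}

For $S\subseteq V$, let $\Pi_S$ and $\Var_S$ denote expectation and variance conditional on the spins outside $S$. Then $\Pi_S$ is an orthogonal projection on $L^2(\mu)$, and
\[
\mu[\Var_S(f)]=\langle f,(I-\Pi_S)f\rangle_\mu,\qquad n\,\cE(f)=\sum_{v\in V}\mu[\Var_v(f)].
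\]

\subsection{Entropy}

We write $D(\cdot\|\cdot)$ for relative entropy. We use its chain rule, its convexity, and the variational inequality
\begin{equation}\label{eq:DV}
\nu[\log h]\le D(\nu\|\pi)+\log\pi[h]\qquad(h\ge0).
\end{equation}
Since $\Var(\sqrt f)\le\Ent(f)$ for any distribution, we have $\rho\Ent(f)\le\E[\Ent(f(X)\mid X_{n-1})]$. Each step of the walk thus contracts relative entropy by the factor $1-\rho$. The second bound in \eqref{eq:mix} follows by Pinsker's inequality.

Norms are taken with respect to $\mu$. For nonzero $f\ge0$, define
\[
R(f)=\log\frac{\|f\|_2}{\|f\|_1}.
\]
Every state has probability at least $b^n$, so
\begin{equation}\label{eq:Rmax}
0\le R(f)\le\tfrac n2\log(1/b).
\end{equation}
To bound $\rho$ it suffices to control $R$. This is an instance of the truncation method of \cite{BCLS}, and we prove it in Appendix~\ref{app:standard}.

\begin{lemma}\label{lem:nash}
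Suppose that $R(f)\le A\,\cE(f)/\|f\|_2^2$ for all nonzero $f\ge0$. Then $\rho\ge1/(146A)$.
\end{lemma}

\section{The log-Sobolev constant via local spectral expansion}

In this section, $\mu$, $b$, $\zeta_k$ and $K$ are as in Theorem~\ref{thm:main}. Set
\[
p=\frac{b^3}{100K},\qquad\Lambda=33\log\frac{2K}b,\qquad\Gamma_s=\prod_{k=0}^{s-2}(1-\zeta_k).
\]
Fix a nonzero $f\ge0$, and define
\[
f_j(T)=\E[f(X)\mid X_j=T],\qquad M_j=\E\big[f_j(X_j)^2\big],\qquad\Phi_j=j\Big(1-\frac{M_{j-1}}{M_j}\Big).
\]
The sequence $f_j(X_j)$ is a martingale, so $\|f\|_1^2=M_0\le M_1\le\dots\le M_n=\|f\|_2^2$. Moreover,
\begin{equation}\label{eq:top}
\Phi_n=n\,\cE(f)/\|f\|_2^2.
\end{equation}

\subsection{Monotonicity of frequency}

\begin{lemma}\label{lem:freq}
For $1\le j\le n-1$, we have $\Phi_{j+1}\ge(1-\zeta_{j-1})\,\Phi_j$.
\end{lemma}

\begin{proof}
For $1\le i\le j+1$, let $a_i=f_j(X_{j+1}\setminus\{x_i\})$, and let $a$ be the average of the $a_i$. By exchangeability and the martingale property,
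\[
\E[a\,f_{j+1}(X_{j+1})]=M_j,\qquad\E[a^2]=\frac{M_j}{j+1}+\frac j{j+1}\,\E[a_ja_{j+1}].
\]
Condition on $X_{j-1}=T$, and put $g(x)=f_j(T\cup\{x\})$. Then $a_ja_{j+1}=g(x_j)g(x_{j+1})$ and $\pi_T[g]=f_{j-1}(T)$. Applying \eqref{eq:local} and averaging over $T$ gives
\[
\E[a_ja_{j+1}]\le M_{j-1}+\zeta_{j-1}(M_j-M_{j-1}).
\]
It follows that
\begin{equation}\label{eq:garland}
\E[a^2]\le M_j\Big(1-\frac{(1-\zeta_{j-1})\Phi_j}{j+1}\Big).
\end{equation}
By Cauchy--Schwarz, $M_j^2\le M_{j+1}\E[a^2]$. Hence $M_j/M_{j+1}\le1-(1-\zeta_{j-1})\Phi_j/(j+1)$, as required.
\end{proof}

\begin{remark}
We claim little novelty for this lemma in isolation. Inequality \eqref{eq:garland} is the comparison of up-down and down-up walks from \cite{KO,AL}, where it is also used to count large eigenvalues. The lemma is a discrete counterpart of the monotonicity of Rayleigh quotients under Gaussian convolution, due to Klartag and Putterman \cite{KP}. Related higher-order spectral estimates appear in \cite{CGMV}. What is new here is its use to prove log-Sobolev inequalities.
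\end{remark}

\subsection{Hypercontractivity at the lowest levels}

We next show that at most half of the growth of $\log M_j$ takes place in the first $pn$ levels. We need a crude comparison of variance and entropy. Its proof follows \cite{CLV} and is given in Appendix~\ref{app:standard}.

\begin{lemma}\label{lem:clv}
Let $T$ be a face with $|T|\le n/4$, and let $\nu$ be a distribution absolutely continuous with respect to $\mu_T$. Let $g$ be the density, with respect to $\pi_T$, of a uniformly random element of a sample from $\nu$. Then
\[
g\le\frac1b\qquad\text{and}\qquad\Var_{\pi_T}(g)\le\frac{32K}{b^2n}\,D(\nu\|\mu_T).
\]
\end{lemma}

The next proof uses the description of hypercontractivity by relative entropies; see \cite{AG,Nair}.

\begin{proposition}\label{prop:hyper}
If $0\le m\le pn$, then $M_m\le\|f\|_{4/3}^2\le\|f\|_1\|f\|_2$.
\end{proposition}

\begin{proof}
The second inequality is H\"older's. For the first, let $\mathsf P$ be the law of $(X,x_1,\dots,x_m)$. Let $\mathsf Q$ be the distribution with density $f(X)f_m(X_m)/M_m$ with respect to $\mathsf P$. Define
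\[
A=D(\mathsf Q_X\|\mathsf P_X),\quad
B_i=\E_{\mathsf Q}D(\mathsf Q_{x_i\mid X,x_{<i}}\|\mathsf P_{x_i\mid X,x_{<i}}),\quad
W_i=\E_{\mathsf Q}D(\mathsf Q_{x_i\mid x_{<i}}\|\mathsf P_{x_i\mid x_{<i}}),
\]
and let $B=\sum_{i\le m}B_i$ and $W=\sum_{i\le m}W_i$. By the chain rule, $A+B=D(\mathsf Q\|\mathsf P)$, and $W$ is the relative entropy between the two laws of $(x_1,\dots,x_m)$. The density relating these two laws is $f_m(X_m)^2/M_m$. Thus
\[
A+B=\E_{\mathsf Q}\log f+\E_{\mathsf Q}\log f_m-\log M_m,\qquad W=2\E_{\mathsf Q}\log f_m-\log M_m,
\]
and so
\begin{equation}\label{eq:identity}
\log M_m=2\E_{\mathsf Q}\log f-2(A+B)+W.
\end{equation}

We now bound $W_i$. Condition on $x_{<i}$, and write $T=X_{i-1}$. Let $\nu$ be the conditional law of $X\setminus T$ under $\mathsf Q$, and let $g$ be as in Lemma~\ref{lem:clv}. Let $h$ be the density of $\mathsf Q_{x_i\mid x_{<i}}$ with respect to $\pi_T$. Let $w$ and $\beta$ be the quantities $W_i$ and $B_i$ computed conditionally on $x_{<i}$, so that $w=\E_{\mathsf Q}[\log h(x_i)\mid x_{<i}]$.

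Under $\mathsf P$ and given $X$, the element $x_i$ is uniform on $X\setminus T$. Apply \eqref{eq:DV} to $h^{2/3}$ for each $X$, and average over $X$ using Jensen's inequality. This gives
\[
\tfrac23w\le\beta+\log\pi_T[gh^{2/3}]\le\beta+\tfrac13\log\pi_T[g^3],
\]
where the last step is H\"older's inequality with $\pi_T[h]=1$. Since $\pi_T[g]=1$ and $g\le1/b$,
\[
\pi_T[g^3]=1+\pi_T[(g-1)^2(g+2)]\le1+\tfrac3b\Var_{\pi_T}(g).
\]
Lemma~\ref{lem:clv} therefore gives $w\le\frac32\beta+\frac{48K}{b^3n}D(\nu\|\mu_T)$.

By the chain rule, the $\mathsf Q$-average of $D(\nu\|\mu_T)$ is at most $D(\mathsf Q\|\mathsf P)=A+B$. Summing over $i\le m\le pn$, we obtain
\[
W\le\tfrac32B+\tfrac12(A+B)=2B+\tfrac12A.
\]
Substituting in \eqref{eq:identity} and using \eqref{eq:DV} once more,
\[
\log M_m\le\tfrac32\big(\E_{\mathsf Q}\log f^{4/3}-A\big)\le\tfrac32\log\mu[f^{4/3}].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

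Define
\[
y_s=\log\frac{M_s}{\|f\|_1\|f\|_2},\qquad\text{so that}\qquad y_n=R(f).
\]

\begin{proposition}\label{prop:key}
For $1\le s\le n$, we have $\Phi_s\ge\Gamma_s\,y_s/\Lambda$.
\end{proposition}

\begin{proof}
We may assume that $\Gamma_s>0$. Let $\phi=\Phi_s/\Gamma_s$. By Lemma~\ref{lem:freq}, $\Phi_j\le\phi$ for all $j\le s$. Put
\[
k=\min\big\{s,\ \max\{\lfloor pn\rfloor,\lfloor2\phi\rfloor\}\big\}.
\]
We first claim that
\begin{equation}\label{eq:low}
y_k\le2\phi\log\frac e{pb}.
\end{equation}
If $k\le pn$, then $y_k\le0$ by Proposition~\ref{prop:hyper}. Otherwise $pn<k\le2\phi$. Each face $T$ of size $k$ then has
\[
\PP[X_k=T]\ge b^k\binom nk^{-1}\ge\Big(\frac{pb}e\Big)^k.
\]
As $f_k\ge0$, it follows that $M_k\le(e/(pb))^k\|f\|_1^2$. Since $\|f\|_1\le\|f\|_2$, this proves \eqref{eq:low}.

If $k<j\le s$, then $j>pn$ and $j>2\phi$. Hence $y_j-y_{j-1}=-\log(1-\Phi_j/j)\le2\phi/j$. Summing,
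\[
y_s-y_k\le2\phi\sum_{pn<j\le n}\frac1j\le2\phi\log\frac ep.
\]
Together with \eqref{eq:low}, this gives $y_s\le2\phi\log(10^4e^2K^2/b^7)\le\Lambda\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\Gamma_n>0$. Proposition~\ref{prop:key} with $s=n$, together with \eqref{eq:top}, gives
\[
R(f)\le\frac{\Lambda n}{\Gamma_n}\cdot\frac{\cE(f)}{\|f\|_2^2}.
\]
Now apply Lemma~\ref{lem:nash}, noting that $146\cdot33<5000$.
\end{proof}

For the applications, we also record what happens when many elements are resampled at once.

\begin{corollary}\label{cor:block}
Suppose that $\zeta_k\le C/(n-k-1)$ for all $k$, where $C>0$, and take $K=\lceil C\rceil$. Then, for integers $K\le\ell\le n$,
\[
M_{n-\ell}\le\|f\|_2^2\,e^{-\kappa_\ell R(f)},\qquad\text{where}\quad\kappa_\ell=\frac1{2(C+1)\Lambda}\Big(\frac{\ell-K}n\Big)^{C+1}.
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:key},
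\[
y_{s-1}=y_s+\log\Big(1-\frac{\Phi_s}s\Big)\le y_s-\frac{\Phi_s}n\le\Big(1-\frac{\Gamma_s}{\Lambda n}\Big)y_s.
\]
Let $z=(\Lambda n)^{-1}\sum_{t=1}^\ell\Gamma_{n-t+1}$, which is at most $1$. Iterating gives $y_{n-\ell}\le e^{-z}R(f)$. Therefore
\[
\log(M_n/M_{n-\ell})=y_n-y_{n-\ell}\ge zR(f)/2.
\]
It remains to bound $z$. For integers $K<t\le s$, Bernoulli's inequality gives
\begin{equation}\label{eq:product}
\prod_{i=t}^{s-1}\Big(1-\frac Ci\Big)\ge\prod_{i=t}^{s-1}\Big(1-\frac Ki\Big)^{C/K}=\left(\binom{t-1}K\Big/\binom{s-1}K\right)^{C/K}.
\end{equation}
Taking $s=n$, we get $\Gamma_{n-t+1}\ge((t-K)/n)^C$. Comparing the sum over $K<t\le\ell$ with an integral shows that $z\ge2\kappa_\ell$.
\end{proof}

\section{Applications}

Whenever a spectral independence constant $C$ is in use, we take $K=\lceil C\rceil$ and $\Lambda=33\log(2K/b)$.

\subsection{Proof of Theorem~\ref{thm:spin}}

Let $A_s=\prod_{i=1}^{s-1}(1-\min\{\eta,C/i\})^{-1}$. Use $\eta$ for $i\le K$, and \eqref{eq:product} for the remaining factors. This gives
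\begin{equation}\label{eq:As}
A_s\le(1-\eta)^{-K}\,2^{s-1}\qquad\text{and}\qquad A_s\le(1-\eta)^{-K}\max\{1,es/K\}^C.
\end{equation}
Let $\theta=1/(4e\Delta)$. If $\theta n<32K$, then $en/K\le946\Delta$. In this case Theorem~\ref{thm:main}, Fact~\ref{fact:si} and \eqref{eq:As} give
\begin{equation}\label{eq:goal}
\rho^{-1}=O\big((C+1)\,\Lambda\,(946\Delta)^C(1-\eta)^{-K}\,n\big).
\end{equation}
This implies the theorem, because $(C+1)\Lambda=O((1000/946)^C\log(2/b))$. It remains to prove \eqref{eq:goal} when $\theta n\ge32K$.

Fix $f\ge0$ with $\|f\|_2=1$. Let $S_0$ contain each vertex independently with probability $\theta$. Let $S$ contain each vertex of $S_0$ independently with probability $1/2$. We bound
\[
Q=\E\|\Pi_Sf\|_2^2=\E\,M_{n-|S|}
\]
from both sides.

For the upper bound, put
\[
z=\frac{R(f)}{2(C+1)\Lambda}\Big(\frac\theta8\Big)^{C+1}.
\]
By \eqref{eq:Rmax}, $z\le\theta n/32$. If $|S|\ge\theta n/4$, then $|S|-K\ge\theta n/8$, and Corollary~\ref{cor:block} gives $M_{n-|S|}\le e^{-z}$. By the Chernoff bound, the probability that $|S|<\theta n/4$ is at most $e^{-\theta n/16}\le e^{-1-z}$. Hence
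\begin{equation}\label{eq:Qupper}
Q\le e^{-z}+e^{-1-z}(1-e^{-z})\le e^{-z}(1+z/2)\le e^{-z/2}.
\end{equation}

For the lower bound, fix $S_0$, and let $U$ range over the connected components of $G[S_0]$. By conditional independence, the projections associated with subsets of different components commute, and $\Pi_S=\prod_U\Pi_{S\cap U}$. We always have $\Pi_{S\cap U}\succeq\Pi_U$, and $\Pi_{S\cap U}=I$ with probability at least $2^{-|U|}$. Thus
\[
\E[\Pi_{S\cap U}\mid S_0]\succeq\Pi_U+2^{-|U|}(I-\Pi_U)=\exp\big(-(\log2)\,|U|\,(I-\Pi_U)\big).
\]
These operators are positive semidefinite, and those belonging to different components commute. We may therefore multiply the inequalities over $U$. Now apply Jensen's inequality, first to the spectral measure of $f$ and then to $S_0$. We obtain
\begin{equation}\label{eq:Qlower}
Q\ge\exp\Big(-(\log2)\,\E\sum_U|U|\,\mu[\Var_U(f)]\Big).
\end{equation}

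We estimate the exponent as in \cite{JPV21}. By \eqref{eq:AL}, applied under each pinning of $V\setminus U$,
\[
\mu[\Var_U(f)]\le A_{|U|}\sum_{v\in U}\mu[\Var_v(f)].
\]
A vertex lies in at most $(e\Delta)^{s-1}$ connected sets of size $s$ \cite[Lemma~2.1]{BCKL}, and each of these is contained in $S_0$ with probability $\theta^s$. By \eqref{eq:As},
\[
\E\sum_U|U|\,\mu[\Var_U(f)]\le(1-\eta)^{-K}\,\theta\sum_{s\ge1}s(2e\Delta\theta)^{s-1}\cdot n\,\cE(f)=4\theta n\,(1-\eta)^{-K}\cE(f).
\]
Comparing \eqref{eq:Qupper} with \eqref{eq:Qlower} gives $z\le6\theta n(1-\eta)^{-K}\cE(f)$. That is,
\[
R(f)\le96\,(C+1)\,\Lambda\,(32e\Delta)^C(1-\eta)^{-K}\,n\,\cE(f).
\]
Lemma~\ref{lem:nash} now yields \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:block}}

We apply Corollary~\ref{cor:block} to a large power of $\mu$. Assume that $\mu[f]=1$, and let $\nu=f\mu$ and $H=D(\nu\|\mu)=\Ent(f)$. The distribution $\mu^{\otimes N}$, which has $Nn$ sites, is again $C$-spectrally independent and $b$-marginally bounded. All asymptotics below are as $N\to\infty$.

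By Chebyshev's inequality, the event $\log f^{\otimes N}\le NH+N^{2/3}$ has probability $1-o(1)$ under $\nu^{\otimes N}$. Let $\nu'$ be $\nu^{\otimes N}$ conditioned on this event, and let $F$ be its density with respect to $\mu^{\otimes N}$. Then $\|F\|_1=1$ and
\[
2R(F)=\log\|F\|_2^2\le\log\|F\|_\infty\le NH+o(N).
\]
Let $\ell=\lceil\theta Nn\rceil$, and let $W$ be a uniformly random set of $Nn-\ell$ sites. Subscripts will denote marginals. By Jensen's inequality and Corollary~\ref{cor:block} applied to $F$,
\[
\E_W\,D(\nu'_W\|\mu_W^{\otimes N})\le\log M_{Nn-\ell}\le(2-\kappa_\ell)R(F)\le\Big(1-\frac{\theta^{C+1}}{4(C+1)\Lambda}\Big)NH+o(N).
\]
Every relative entropy with respect to $\mu_W^{\otimes N}$ that arises here is at most $Nn\log(1/b)$. By convexity, the same upper bound therefore holds with $\nu^{\otimes N}$ in place of $\nu'$.

For $\nu^{\otimes N}$, the relative entropy is a sum over the $N$ copies. The intersection of $W$ with any one copy converges in law to $V\setminus S$. Dividing by $N$ and passing to the limit,
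\[
\E_S\,D(\nu_{V\setminus S}\|\mu_{V\setminus S})\le\Big(1-\frac{\theta^{C+1}}{4(C+1)\Lambda}\Big)H.
\]
The theorem follows, since $\mu[\Ent_S(f)]=H-D(\nu_{V\setminus S}\|\mu_{V\setminus S})$. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

\paragraph{Part (i).}
The hypothesis says that $\gamma\Var(f)\le\sum_v\E[\Var_v(f)]$ under every pinning. Taking $f=\sum_vg_v(\sigma_v)$ shows that $\mu$ is $C$-spectrally independent with $C+1=1/\gamma$, as was observed in \cite{AJKPV24}.

Fix $f\ge0$ with $\|f\|_2=1$. Let $\ell=\min\{n,K+\lceil n^{1-\gamma}\rceil\}$ and $z=\gamma R(f)/(2\Lambda n)$. By \eqref{eq:Rmax}, $z\le1$. We have $M_{n-\ell}\le e^{-z}$. For $\ell<n$ this follows from Corollary~\ref{cor:block}, because $((\ell-K)/n)^{1/\gamma}\ge1/n$. For $\ell=n$ it follows from $M_0=e^{-2R(f)}$.

Let $S$ be a uniformly random set of $\ell$ sites. Applying the hypothesis under the pinnings of its complement,
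\[
\frac z2\le1-M_{n-\ell}=\E\,\mu[\Var_S(f)]\le\frac1\gamma\,\E\sum_{v\in S}\mu[\Var_v(f)]=\frac\ell\gamma\,\cE(f).
\]
Hence $R(f)\le4\gamma^{-2}\Lambda n\ell\,\cE(f)$. As $\ell=O_\gamma(n^{1-\gamma})$, Lemma~\ref{lem:nash} completes the proof.

\paragraph{Part (ii).}
Put $\alpha=1-\gamma$ and $\psi(r)=\prod_{i=1}^r(1+\alpha/i)$. Then
\begin{equation}\label{eq:psi}
(r+1)^\alpha\le\psi(r)\le\min\{e(r+1)^\alpha,\ r+1\}.
\end{equation}
Write $|\sigma|$ for the number of ones in $\sigma$, and define
\[
\mu(\sigma)\propto\prod_{r=0}^{|\sigma|-1}\frac{\psi(r)}{\psi(n-1)}.
\]
If $r$ of the other sites equal $1$, then the odds that $\sigma_u=1$ are $\psi(r)/\psi(n-1)\in[1/(en),1]$. So $\mu$ is $\frac1{6n}$-marginally bounded.

We first verify the uniform gap. Fix a tilt and a pinning with $m$ free sites; pinned ones are counted in $|\sigma|$. The odds at a free site $u$ are now $t_u\ps(r)$ for some $t_u>0$. Let $p_u(r)=t_u\psi(r)/(1+t_u\psi(r))$ and $w(r)=1/\psi(r)$. Observe that $p_u(r)$ is increasing in $r$, while $p_u(r)w(r)$ is decreasing.

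Give the subcube the path metric in which an edge between levels $r$ and $r+1$ has length $w(r)$. Let $F(r)=\sum_{i<r}w(i)$. The distance between comparable configurations $\sigma\le\sigma'$ is at most $F(|\sigma'|)-F(|\sigma|)$.

Suppose that $\sigma\le\sigma'$ differ only at $v$, and that $|\sigma|=r$. Update the same site $u$ in both, using the monotone coupling. The expected change in $F(|\sigma'|)-F(|\sigma|)$ is as follows.
\begin{itemize}
\item If $u=v$, it is $-w(r)$.
\item If $u\ne v$ and $\sigma_u=0$, it is $p_u(r+1)w(r+1)-p_u(r)w(r)\le0$.
\item If $\sigma_u=1$, it is
\[
(1-p_u(r-1))w(r-1)-(1-p_u(r))w(r)\le w(r-1)-w(r)=\frac\alpha r\,w(r).
\]
\end{itemize}
At most $r$ sites are of the last kind. The expected distance after one step is therefore at most $(1-\gamma/m)w(r)$. By path coupling, the chain contracts the metric by the factor $1-\gamma/m$. Such a contraction implies a spectral gap of at least $\gamma/m$ \cite[Theorems~13.1 and~14.6]{LP}.

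Next, the all-zero configuration $\mathbf 0$ is exponentially unlikely. By \eqref{eq:psi}, for $1\le r\le n$,
\[
\frac1{\mu(\mathbf 0)}\ge\binom nr\frac{(r!)^\alpha}{(en^\alpha)^r}\ge\Big(\frac{(n/r)^\gamma}{e^2}\Big)^r.
\]
We may assume that $n$ is large. Taking $r=\lfloor e^{-3/\gamma}n\rfloor$ gives $\log(1/\mu(\mathbf 0))=\Omega_\gamma(n)$. The chain leaves $\mathbf 0$ with probability at most $1/\psi(n-1)\le n^{-\alpha}$. Testing with the indicator of $\mathbf 0$, we get
\[
\rho\le\frac{n^{-\alpha}}{\log(1/\mu(\mathbf 0))}=O_\gamma(n^{\gamma-2}).
\]

For $\rho_0$, take $f(\sigma)=n^{-2|\sigma|}$ and $\nu=f\mu/\mu[f]$. All conditional odds of $\mu$ are at most $1$, so $\mu[f]\le e\,\mu(\mathbf 0)$ and $\E_\nu|\sigma|\le1/n$. Consequently,
\[
\frac{\Ent(f)}{\mu[f]}=-2\,\E_\nu|\sigma|\,\log n-\log\mu[f]=\Omega_\gamma(n).
\]
By \eqref{eq:psi}, the chain moves up from $\sigma$ with probability at most $(|\sigma|+1)n^{-\alpha}$. Counting each edge from its lower endpoint,
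\[
\frac{\cE(f,\log f)}{\mu[f]}\le2n^{-\alpha}\,\E_\nu[\,|\sigma|+1\,]\,\log n\le4n^{-\alpha}\log n.
\]
Thus $\rho_0=O_\gamma(n^{\gamma-2}\log n)$. \qed

\subsection{Proof of Theorem~\ref{thm:top}}

\paragraph{Part (i).}
Apply Theorem~\ref{thm:opp} with $\zeta=(1-\delta)/(n-1)$. The product $\prod_k(1-\zeta_k)$ telescopes to $1-(n-1)\zeta=\delta$, and $(n-k-1)\zeta_k\le1/\delta$ for all $k$. Now use Theorem~\ref{thm:main} with $K=1/\delta$.

\paragraph{Part (ii).}
The spectral calculation is that of \cite{AL}. Put $a=|\lambda_{\min}|-1\ge0$, so that $k(\Delta+1+a)\le(1-\delta)N$. Every independent set of size less than $k$ can be extended, in at least $\delta N$ ways.

For a face $T$ with $|T|\le k-2$, let $H$ be the graph obtained by deleting $T$ and its neighbors. The local walk at $T$ moves along the edges of the complement $\overline H$. Since $H$ has at least $2(\Delta+1)$ vertices, $\overline H$ is connected.

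If $|T|=k-2$, the local walk is simple random walk on $\overline H$, whose minimum degree is at least $\delta N+ka\ge ka/(1-\delta)$. By interlacing, the adjacency matrix of $\overline H$ is at most $J+aI$ in the semidefinite order, where $J$ is the all-ones matrix. As $J$ has rank one, the second eigenvalue of the walk is at most $a$ divided by the minimum degree. This is at most $(1-\delta)/k$.

It remains to bound the marginals. Let $X$ be a uniformly random independent $k$-set containing a face $T$, and let $v\notin T$ be such that $T\cup\{v\}$ is a face. Given all but one of the elements of $X\setminus T$, the last one is uniform among at least $\delta N$ vertices. So each vertex outside $T$ lies in $X$ with probability at most $k/(\delta N)$. By Markov's inequality, with probability at least $1/2$, the set $X$ has at most $2/\delta$ vertices in the closed neighborhood of $v$.

For such an $X$, delete these vertices, or delete one vertex of $X\setminus T$ if there are none. Then add $v$ and extend greedily to size $k$. The result contains $T\cup\{v\}$, and its symmetric difference with $X$ has size at most $4/\delta$. The map is therefore at most $(N+1)^{4/\delta}$-to-one, and we may take $b=\frac12(N+1)^{-4/\delta}$. Part (i) and \eqref{eq:mix} give $\tmix=O_\delta(k\log^2N)$. \qed

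\appendix

\section{Proofs of Lemmas~\ref{lem:nash} and~\ref{lem:clv}}\label{app:standard}

\begin{proof}[Proof of Lemma~\ref{lem:nash}]
We may assume that $f\ge0$ and $\|f\|_2=1$. Then $\Ent(f^2)=\mu[\varphi(f^2)]$, where $\varphi(t)=t\log t-t+1\le(t-1)^2$.

On $\{f<4\}$ we have $\varphi(f^2)\le25(f-1)^2$. Moreover,
\[
\mu[(f-1)^2]=2(1-\|f\|_1)\le2R(f)\le2A\,\cE(f).
\]
So this set contributes at most $50A\,\cE(f)$.

For $k\ge1$, let $g_k=\min\{(f-2^k)_+,2^k\}$. Its support has measure at most $4^{-k}$, so $R(g_k)\ge k\log2$ unless $g_k=0$. On $\{2^{k+1}\le f<2^{k+2}\}$ we have
\[
\varphi(f^2)\le f^2\log f^2\le96\,(k\log2)\,g_k^2.
\]
Hence $\{f\ge4\}$ contributes at most $96A\sum_k\cE(g_k)$. Finally, $\sum_k\cE(g_k)\le\cE(f)$, because $\sum_k|g_k(X)-g_k(X')|\le|f(X)-f(X')|$ for all states $X,X'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clv}]
The value $g(x)$ is the ratio of the probabilities that $x$ is present under $\nu$ and under $\mu_T$, so $g\le1/b$. The function $t\log t$ has second derivative at least $b$ on $(0,1/b]$. Thus
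\begin{equation}\label{eq:varent}
\pi_T[g\log g]\ge\tfrac b2\Var_{\pi_T}(g).
\end{equation}
Order the elements outside $T$ uniformly at random. Let $H_j$ be the relative entropy between the laws of the first $j$ of them under $\nu$ and under $\mu_T$. Put $d_j=H_j-H_{j-1}$, so that $d_1=\pi_T[g\log g]$.

Apply \eqref{eq:DV} to the function $g(x)g(x')$ of the first two elements, and use \eqref{eq:local}. This gives
\[
H_2\ge2H_1-\log\big(1+\zeta_{|T|}\Var_{\pi_T}(g)\big).
\]
By \eqref{eq:varent}, $d_2\ge(1-2\zeta_{|T|}/b)\,d_1$. The same argument, applied conditionally on the first $j-1$ elements, gives
\[
d_{j+1}\ge\big(1-2\zeta_{|T|+j-1}/b\big)\,d_j.
\]
Let $J=\lceil bn/(8K)\rceil$. For $j<J$ we have $|T|+j\le n/2$, so $\zeta_{|T|+j-1}\le2K/n$. It follows that $d_j\ge(1-4K/(bn))^{j-1}d_1\ge d_1/2$ for all $j\le J$. Therefore
\[
D(\nu\|\mu_T)\ge H_J\ge\frac{bn}{16K}\,d_1\ge\frac{b^2n}{32K}\Var_{\pi_T}(g).\qedhere
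\]
\end{proof}

\section{The dependence on the marginal bound is necessary}\label{app:path}

On the path with vertices $1,\dots,n$, consider the spin system on $\{0,1\}^n$ with constraints $\sigma_i\ge\sigma_{i+1}$ and weights $25^{-|\sigma|}$. A configuration is determined by $s=|\sigma|$, and we may take $b=\frac12\,25^{-n}$.

A pinning restricts $s$ to an interval. Under a pinning, let $i<j$ be sites whose spins are not determined, and let $p_i,p_j$ be their probabilities of being $1$. Then $p_j\le25^{-(j-i)}p_i$, and the correlation of $\sigma_i$ and $\sigma_j$ is
\[
\sqrt{\frac{p_j(1-p_i)}{p_i(1-p_j)}}\le5^{-(j-i)}.
\]
Summing the rows of the correlation matrix shows that the system is $(1/2,1/2)$-spectrally independent.

One Glauber step decreases $s$ by at most one, and does so with probability at most $1/n$. Starting from $s=n$, the chain is thus at $s=0$ with probability at most $1/2$ at any time up to $n^2/2$. The stationary probability of $s=0$ is at least $24/25$. Hence $\tmix=\Omega(n^2)=\Omega(n\log(1/b))$.

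Finally, let $\nu$ be the point mass at $s=n$. Then $D(\nu\|\mu)=O(n)$, while $\sum_iD(\nu_i\|\mu_i)=\Omega(n^2)$. The entropic independence constant, which is the largest ratio of the latter quantity to the former, is therefore $\Omega(n)=\Omega(\log(1/b))$.

\end{document}
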